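# THE LIMIT OUTCOME OF CALIBRATED ERROR-DRIVEN RANKING ON RANDOM DATA IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

Abstract — An *error-driven ranking algorithm* (EDRA) that only demotes constraints reaches the same final ranking however its data are sampled. Phonotactic learning also calls for promotion, and success can then depend on the frequencies of the data. Magri (2014) derives a linear frequency condition for success in one case study. This paper shows that no algorithm can determine such conditions in general. Fix any re-ranking rule with positive, rational, calibrated promotion amounts. Sample the data independently, and let the initial ranking value of the markedness constraints tend to infinity. There is then a single finite, artificial typology with a target language for which two sets of rational frequencies cannot be separated by any algorithm. On the first, the learner acquires the target with probability tending to one. On the second, it acquires a proper superset with probability tending to one. The learner always converges, each error involves a single loser-preferring constraint, and both outcomes persist under small changes of the frequencies.

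## 1. Introduction

This Section describes the problem and the result informally, and places them in the literature.

1.1. **Error-driven ranking and robustness.** In Optimality Theory (OT; Prince and Smolensky 2004), a grammar is a ranking of constraints. An EDRA stores a numerical ranking value for each constraint and adjusts these values after each error (Boersma 1997). For learners that only demote, Tesar and Smolensky (1998) prove that the final ranking is *robust*: the order and the frequencies of the data have no effect on it.

Demotion alone is too weak for phonotactics, because it never moves the faithfulness constraints. Magri (2012) shows that promotion can be added without losing convergence, provided it is *calibrated*, so that each update promotes less in total than it demotes. The remaining question is whether the learner is *restrictive*, that is, whether it goes on excluding the forms that the target language excludes.

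1.2. **Frequency conditions.** Magri (2014) studies this question on three test cases from Prince and Tesar (2004), with the markedness constraints starting at a large value $N$. Two of the cases succeed robustly. The third depends on the sampling probabilities $\pi_1,\pi_2,\pi_3$ of its three pieces of data. His Claim 3 yields a sufficient condition that is linear in these probabilities for large $N$. For unit promotion amounts, it is (1).

(1) $\pi_1<\pi_2+\pi_3$

This example suggests a general program. Random sampling is how EDRAs are used to model acquisition (e.g. Boersma and Levelt 2000), and the accidents of a random sequence should wash out as $N$ grows. One would thus hope to compute the outcome from the frequencies even where robust analysis fails.

1.3. **The result and its implications.** Theorem 3 and Corollary 1 show that this program cannot be completed for any calibrated rule with positive rational promotion amounts. On a suitable fixed typology, the learner runs a universal computer. The input is encoded in the frequencies, and the output is whether the target phonotactics is learned. No adversary orders the data: the computation takes place in typical runs, and it survives small perturbations of the frequencies.

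Eisner (2000) and Magri (2013) establish the hardness of *finding* consistent or restrictive rankings. Here the algorithm is fixed and convergent, and the problem is to predict what it does. The closest mathematical precedents are the undecidability results for piecewise-constant dynamics (Asarin, Maler, and Pnueli 1995) and for the stability of constrained random walks (Gamarnik 2002). In those settings the local dynamics can be chosen freely. An EDRA can only lower one constraint and slightly raise others that are no higher, and it must stop after $O(N)$ updates. The main work of this paper is to compute under these restrictions.

Several standard ideas are borrowed:

- fitting unboundedly many steps into bounded time (Asarin and Maler 1998);
- making a computation reversible through a history (Bennett 1973), stored in the digits of a number (Siegelmann and Sontag 1995);
- fluid limits (Dai 1995) and averaging through test functions (Kushner 1984);
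- convex combinations of velocities at discontinuities (Filippov 1988).

Particles whose drifts depend on their order are studied by Jourdain and Reygner (2014).

## 2. EDRAs trained on random data

Subsection 2.1 defines the learner and Subsection 2.2 defines success and failure.

2.1. **The algorithm.**

2.1.1. *Elementary ranking conditions.* An *elementary ranking condition* (ERC; Prince 2002) lists the constraints that prefer an intended winner and those that prefer a competing loser. All ERCs in this paper have one loser-preferrer $C$, which is a markedness constraint. I write such an ERC as $(C;W)$, where $W$ is its set of winner-preferrers. The number $|W|$ is its *width*.

A *ranking vector* $\theta$ assigns a number to each constraint. Its *refinements* are the linear orders obtained by breaking its ties. It *violates* $(C;W)$ if $\theta(C)\ge\theta(C')$ for every $C'\in W$. I often use the name of a constraint for its ranking value.

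2.1.2. *Re-ranking rules.* Markedness constraints start at a positive integer $N$ and faithfulness constraints at $0$. When the learner is fed a violated ERC $(C;W)$, it performs the update (2). Otherwise it does nothing.

(2) Subtract $1$ from $\theta(C)$ and add $p(|W|)$ to $\theta(C')$ for each $C'\in W$.

Throughout, a *calibrated rule* is any rational-valued function $p$ satisfying (3).

(3) $0<p(w)<1/w$ for every $w\ge1$.

Examples are $1/(w+1)$ and the rule $c/w$ of Magri (2014), for rational $0<c<1$.

2.1.3. *Convergence.* Every ERC in the training sets below has a faithfulness winner-preferrer. Hence no ranking value falls below $-1$. By (3), each update lowers the sum of the ranking values by at least a fixed positive amount. Every run therefore has $O(N)$ updates.

2.2. **Phonotactic learning.** The *language* of a ranking is the set of surface forms it generates. The learner receives forms of a target language, takes each to be its own underlying form, and compares it with a loser. In the typologies below there is at most one loser to choose from.

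A *frequency vector* is a probability vector with positive entries, indexed by the licit forms or directly by the ERCs. Data are drawn from it independently. Almost surely, the learner reaches a *final* vector that violates no training ERC.

A run *succeeds* if every refinement of every vector it visits generates a subset of the target language. This is Magri's restrictiveness condition, and it implies that the final language is the target. A run *fails* if every refinement of its final vector generates a proper superset of the target.

A frequency vector $\pi$ is *favorable* if, for every frequency vector in some neighborhood of $\pi$, the probability of success tends to $1$ as $N\to\infty$. It is *unfavorable* if the same holds of failure.

## 3. Tools for the analysis of typical runs

Subsection 3.1 introduces a deterministic model and shows that it can compute. Subsection 3.2 shows that calibrated EDRAs reproduce this model.

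3.1. **Particle systems.**

3.1.1. *Definition.* A *particle system* consists of a finite set $J$ of particles on a vertical line, with a rational velocity $v_j(B)$ for each $j\in J$ and each $B\subseteq J\setminus\{j\}$. Particle $j$ has velocity $v_j(B)$ when $B$ is the set of particles below it. For a linear order $\sigma$ of $J$, write $B_j(\sigma)$ for that set and $v_j(\sigma)$ for the resulting velocity.

Three particles $Z,U,V$ are reserved for the output, as in (4).

(4) The velocity $v_Z(B)$ is $3$ if $B$ contains both $U$ and $V$, and $-3$ if it contains neither. All other velocities in the system lie in $[-2,2]$.

Thus $Z$ never returns once it is above both $U$ and $V$, or below both.

3.1.2. *Regular paths.* A point $x\in\mathbb R^J$ is *transversal* if, whenever $j\neq k$ and $x_j=x_k$, the difference $v_j(\sigma)-v_k(\sigma)$ has the same nonzero sign for all refinements $\sigma$ of $x$.

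A *regular path* is a continuous piecewise-linear map $x:[0,T]\to[-\frac1{10},\frac1{10}]^J$, with $T\le\frac1{10}$, that has three properties:

- all its points are transversal;
- ties occur at finitely many times, and not at $0$ or $T$;
- away from ties, the particles have their prescribed velocities.

The path *accepts* if it ends with $Z$ above both $U$ and $V$. It *rejects* if it ends with $Z$ below both.

3.1.3. *Particles compute.* A *counter machine* has finitely many states and finitely many nonnegative integer counters. Each state has either one transition, which may increment a counter, or two transitions, selected by whether a given counter is zero. The nonzero branch may decrement that counter.

The input $m$ is the initial value of the first counter, and the other counters start at zero. There is an accepting and a rejecting state, both different from the initial state, in which the machine idles forever. These machines compute all partial recursive Boolean functions (Minsky 1967).

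THEOREM 1. *For every counter machine there are a particle system, a rational $\gamma>0$, and a computable sequence of rational points $x^m\in[-\frac1{10},\frac1{10}]^J$ with coordinates at least $\gamma$ apart, such that the following holds. If the machine accepts (rejects) $m$, then a regular path starting at $x^m$ accepts (rejects).* ■

The proof is in Appendix A. Some particles oscillate with geometrically decreasing period and serve as a clock. The others store numbers as small displacements. A particle whose speed changes as it passes another ends up with a displacement that depends on both of theirs, and this is enough for arithmetic.

3.2. **EDRAs follow particle systems.**

THEOREM 2. *Fix a calibrated rule, a particle system, and a rational $\gamma>0$. There are a finite ERC set $\mathbf A$, a markedness constraint $M_*$, and a faithfulness constraint $F_*$ with the following properties.*

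*a. $M_*$ is never a winner-preferrer, and each ERC has a faithfulness winner-preferrer other than $F_*$.*

*b. From any rational $x\in[-\frac1{10},\frac1{10}]^J$ with coordinates at least $\gamma$ apart, one can compute a rational frequency vector $\pi(x)$ on $\mathbf A$ that satisfies (c).*

*c. Suppose that a regular path starting at $x$ accepts (rejects). Then, for all frequency vectors in a neighborhood of $\pi(x)$, the final vector has $M_*>F_*$ (respectively, $F_*>M_*$) with probability tending to $1$ as $N\to\infty$.* ■

The proof is in Appendix B. Particle $j$ is represented by a falling markedness constraint $P_j$, closely followed by a constraint $X_j$. The number of demotions of $X_j$ is dictated by the speed of $P_j$. Several ERCs compete to trigger these demotions, and which of them take part depends on which particles are below $j$. As their widths differ, they promote $P_j$ by different amounts. The fall of $P_j$ is thus braked by an amount that depends on the order of the particles.

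Two difficulties remain. An ERC that detects a lower particle also promotes it, and this side effect must be compensated exactly. Furthermore, two particles must not stick together when they cross.

## 4. An application to the acquisition of phonotactics

This Section turns the ERC set of Theorem 2 into a typology and draws the consequences.

4.1. **The typology.** Add to $\mathbf A$ the ERC $*=(M_*;\{F_*\})$. For each ERC $e=(C;W)$ in the enlarged set, introduce two forms $y_e$ and $y'_e$, which serve as both underlying and surface forms. The candidates for $y_e$ are $y_e$ and $y'_e$. The only candidate for $y'_e$ is itself.

The surface form $y_e$ violates $C$ once. The surface form $y'_e$ violates each markedness constraint in $W$ once. The mapping of $y_e$ to $y'_e$ violates each faithfulness constraint in $W$ once. There are no other violations. Thus $y'_e$ is always licit, and $y_e$ is licit exactly when some member of $W$ outranks $C$.

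The target ranking puts $F_*$ at the bottom and all other faithfulness constraints above all markedness constraints. By Theorem 2a, its only illicit form is $y_*$. Training on its language yields exactly the ERCs in $\mathbf A$.

4.2. **Frequencies as inputs.**

THEOREM 3. *Fix a calibrated rule. For every counter machine there are a finite OT typology, a target language in it, and a computable sequence of rational frequency vectors $\pi^m$, such that $\pi^m$ is favorable if the machine accepts $m$ and unfavorable if it rejects $m$. Every training ERC has a single loser-preferrer.* ■

*Proof.* Apply Theorems 1 and 2 and take the typology of Subsection 4.1. Let $\pi^m$ distribute half of the probability over the licit forms $y_e$ according to $\pi(x^m)$. Distribute the other half uniformly over the forms $y'_e$, which trigger no updates. The relative frequencies of the ERCs depend continuously on those of the forms.

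The constraint $M_*$ never rises and $F_*$ never falls. If $M_*>F_*$ at the end, then this held throughout, so $y_*$ was never licit and the run succeeds. If $F_*>M_*$ at the end, then every form is licit and the run fails. The claim follows from Theorem 2c. □

4.3. **Undecidability.** Say that an algorithm *predicts* the outcome if it always halts, answers "yes" on favorable inputs, and answers "no" on unfavorable ones. It may answer anything on other inputs.

COROLLARY 1. *Fix a calibrated rule.*

*a. For some fixed finite typology and target language, no algorithm predicts the outcome from a rational frequency vector.*

*b. No algorithm predicts the outcome from a finite typology and a target language when the licit forms are sampled uniformly.*

*c. For the typology and target in (a), there is no computable choice of $N$ from $\pi$ that makes the success probability greater than $1/2$ at every favorable rational $\pi$ and at most $1/2$ at every unfavorable one.* ■

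*Proof.* There is a partial recursive Boolean function whose sets of accepted and rejected inputs are not separated by any decidable set (Rogers 1967). Theorem 3, applied to a machine for this function, gives (a).

For (b), replace each pair $y_e,y'_e$ with $e\in\mathbf A$ by several copies, in numbers proportional to $\pi(x^m)$. Uniform sampling then yields the required ERC frequencies.

For (c), fix $N$ and a rational $\pi$. There are finitely many sequences of updates, and each has a computable rational probability. The success probability can thus be computed exactly. A choice of $N$ as in (c) would therefore contradict (a). □

In particular, no Boolean combination of rational polynomial inequalities can separate the favorable from the unfavorable frequencies of this typology. By (c), simulation is no substitute, since one cannot compute how large $N$ must be for the limit outcome to show.

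## 5. Conclusions

Without promotion, the final ranking of an EDRA does not depend on the frequencies of the training ERCs. Under any calibrated rule in the sense of (3), however small its promotion amounts, the dependence can encode arbitrary computation as $N\to\infty$. Convergence, independent sampling, and a single loser-preferrer per ERC do not prevent this.

The typologies used here are large and artificial, with wide ERCs and asymmetric candidate sets. The neighborhoods of stability depend on the input. The proof does not cover uncalibrated rules or evaluation noise. What it shows is that a complete predictive theory of calibrated learners must rest on substantive restrictions on the typology. Identifying phonologically natural restrictions that suffice is the next problem.

## Appendix A. Proof of Theorem 1

Time runs from $t=-11/10$ towards $0$, and positions will satisfy $|x|\le|t|/3$. At the end, time is shifted and both space and time are divided by $20$. This preserves velocities and gives the bounds required in 3.1.2.

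A.1. **The clock.** A particle $O$ rests at $0$. Let $K$ be an integer to be fixed in A.5, and put $a_i=1-i/(10K)$ for $0\le i\le K$. For each $i$, introduce a *hand* $H_i$ and a *pilot* $Q_i$ with the velocities (5).

(5)

| | $H_i$ | $Q_i$ below $O$ | $Q_i$ above $O$ |
|---|---|---|---|
| $Q_i$ above $H_i$ | $1$ | $2$ | $1/2$ |
| $Q_i$ below $H_i$ | $-1$ | $-1/2$ | $-2$ |

Let the pair follow the solution whose meeting points are
$$(t,x)=2^{-n}a_i\left(-\tfrac32,\ \tfrac{(-1)^{n+1}}2\right),\qquad n=0,1,\dots$$
Between meetings $n$ and $n+1$, the pilot crosses $O$ at time $-\frac54 2^{-n}a_i$ and the hand at time $-2^{-n}a_i$. They cross upwards when $n$ is even. These crossing times are all distinct, because the $a_i$ are distinct points of $[0.9,1]$.

All ties among these particles are transversal:

- The meeting points are distinct and lie on the boundary of the cone $|x|\le|t|/3$, while the rest of each path lies inside. No third particle is therefore present at a meeting. At an upper meeting, $v_{Q_i}-v_{H_i}$ is $-1/2$ or $-1$. Lower meetings are symmetric.
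- Away from its meetings, a hand or pilot has speed at least $1/2$ and the same direction in all refinements. This covers ties with $O$.
- Particles from different pairs can only tie away from $O$ and from the meetings, where their velocities do not depend on the refinement. These velocities differ, since otherwise the two particles would share a crossing time.

A.2. **Rounds and phases.** All remaining particles will be *slow*: they have speed below $1/2$ and stay in the narrow cone $|x|\le|t|/100$. The sole exception is $Z$ at the very end. I count $O$ as slow too. By A.1, ties of slow particles with hands and pilots are transversal.

Inside the narrow cone, hands occur only when $2^n|t|\in[0.89,1.02]$ for some $n$, and pilots only when $2^n|t|\in(1.1,1.3)$. A slow particle is therefore passed upwards by $H_0,\dots,H_K$ in this order, then downwards in the same order, and so on.

Put $\tau=t-x$. The upward passages lie on the lines $\tau=-4^{-r}a_i$. For $1\le i\le K$, call the interval
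$$-4^{-r}a_{i-1}<\tau<-4^{-r}a_i$$
*phase $i$ of round $r$*. A slow particle is in phase $i$ of some round exactly when the hands above it are $H_0,\dots,H_{i-1}$. It can thus read the phase off the order. Strictly inside a phase, it meets no hand or pilot.

From now on, $\tau$ serves as time for the slow particles. A slope $dx/d\tau=s$ corresponds to the velocity $s/(1+s)$. Since speeds are below $1$, a slow particle is above a given point at equal $\tau$ exactly when it is above that point at equal $t$. I may therefore prescribe small rational slopes as functions of the phase and of the set of slow particles below.

Outside the phases, all slow particles rest. In each phase, just one moves, and its slope has a constant nonzero sign. Ties among slow particles are then transversal, provided none occurs at the end of a phase.

Round $r$ is round $0$ shrunk by the factor $4^{-r}$. Measure positions in round $r$ in units of $\eta4^{-r}$, where $\eta>0$ is a rational constant. Measure $\tau$ in phase lengths. In these units, the prescribed slopes are the same in every round.

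A.3. **Arithmetic.** Introduce *registers* $1,\dots,n$, of which the last is $Z$. Between operations, register $j$ is at position $j+\xi_j$. Call $j$ its *home* and $\xi_j$ its *content*. The particles $V,O,U$ have homes $-1,0,n+1$ and content $0$.

The operations (6) are available for each rational $\lambda>0$, provided all contents are below $1/4$ in absolute value both before and after.

(6) a. $\xi_j\leftarrow\xi_k+\lambda(\xi_j-\xi_k)$, where $k$ is another register or is $0$, the home of $O$.

  b. Provided $\xi_j\ne0$: multiply $\xi_j$ by $\lambda$ if it is positive, and keep it otherwise.

For (6a), use one phase at constant slope to move $j$ to $k-\frac12+\xi_j$. In the next phase, give it slope $(1+1/\lambda)/2$ below particle $k$ and $(1+\lambda)/2$ above. It ends at $k+\frac12+\xi_k+\lambda(\xi_j-\xi_k)$. A third phase translates it by $j-k-\frac12$.

For (6b), move $j$ to $-\frac12+\xi_j$ and then up by $\frac12$. In a third phase, give it slope $-1/(2\lambda)$ above $O$ and $-1/2$ below. It ends at $-\frac12+\lambda\xi_j$ if $\xi_j>0$, and at $-\frac12+\xi_j$ if $\xi_j<0$. A fourth phase translates it by $j+\frac12$.

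Neither operation has a tie at the end of a phase, and both keep the registers between $V$ and $U$.

Operation (6a) with $k=0$ scales $\xi_j$ by $\lambda$. Following a general (6a) with scaling by $1/\lambda$ adds $(1/\lambda-1)\xi_k$ to $\xi_j$. By repetition, any rational multiple of $\xi_k$ can be added to $\xi_j$.

Now write $z_+=\max(z,0)$. Let $b$ be rational, and let $l$ be a rational linear form that does not involve $\xi_j$ and has a positive coefficient on some $\xi_k$. Then (7) is available whenever $l(\xi)\neq0$.

(7) $\xi_j\leftarrow\xi_j+b\,l(\xi)_+$

To see this, replace $\xi_k$ with $l(\xi)$ by linear operations, and subtract $b\xi_k$ from $\xi_j$. Apply (6b) to $k$ with $\lambda=2$, and add $b\xi_k$ to $\xi_j$. Finally, apply (6b) to $k$ with $\lambda=1/2$ and undo the linear change of $\xi_k$.

A.4. **One step of the machine.** Number the transitions $1,\dots,I$. Besides $Z$, take a unit register $u$, a history register $h$, registers $e_1,\dots,e_I$, and a register for each state and each counter.

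The *value* of a register is its content divided by the content of $u$, which is always positive. Constants in the formulas below are implemented as multiples of $u$. At the start of a round, the current state has value $1$ and the other states have value $0$. The counters have their current values, every $e_i$ has value $0$, and $h$ has a value in $[0,1]$.

Consider a state with value $q$. If it has one transition, the indicator that this transition applies is $q$. If it tests a counter with value $y$, the two indicators are $(2q-2y-1)_+$ and $q-(2q-2y-1)_+$. The argument is odd, hence nonzero. Put also
$$f_i(h)=(h-4i+2)_+-(h-4i+1)_+-(h-4i-2)_++(h-4i-3)_+.$$
On each interval $[4i',4i'+1]$, this function equals $1$ if $i'=i$ and $0$ otherwise, and none of its four arguments vanishes.

Each round carries out the program (8), where $\beta>0$ is a small constant.

(8) a. Add to each $e_i$ the indicator of transition $i$.

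  b. Update the states and counters by adding the appropriate multiples of the $e_i$. Add $e_i$ to $Z$ if transition $i$ enters the accepting state from another state. Subtract it if the transition so enters the rejecting state.

  c. Add $4\sum_i ie_i$ to $h$. Subtract $f_i(h)$ from each $e_i$. Divide $h$ by $4I+1$.

  d. Divide the content of every register except $Z$ by $16$.

  e. Move $U$ down to $n+\beta$ and back. Then move $V$ up to $n-\beta$ and back.

  f. Translate each slow particle by $-3/4$ times its home, in order of increasing distance from $O$.

Step (8c) resets every $e_i$ to $0$ and returns $h$ to $[0,1]$. Step (8f) moves the homes to those of the next round, so that all contents are multiplied by $4$ in the new units. It involves no ties if the new contents are below $1/4$ in absolute value. Each round thus performs one machine step and divides the content of $u$ by $4$.

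A.5. **Constants and output.** Let $K$ be the number of phases used by (8). The operations on contents are piecewise linear and positively homogeneous. Hence there is a constant $\Gamma\ge4$ that bounds the factor by which the largest absolute content can grow at any point of a round.

Let $\beta$ be twice a power of $1/4$, with $4\Gamma\beta<1/4$. On input $m$, let $u$ start with a content $u_0$ that is a power of $1/4$ and satisfies $(m+1)u_0<\beta$. Let $h$ and $Z$ start with content $0$. Finally, take $\eta$ small enough that the slow particles are indeed slow. This choice is independent of $m$.

At the start of round $r$, every content other than that of $Z$ is at most $\max(1,m+r)4^{-r}u_0<\beta$. The content of $Z$ is $0$ at (8e) until the machine halts. In the halting round it becomes $\pm4^{-r}u_0$, with positive sign for acceptance. From then on it is multiplied by $4$ in each round.

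So $|\xi_Z|$ never equals $\beta$ at (8e), and if the machine halts, there is a first round in which it exceeds $\beta$. Up to and including that round, all contents start below $4\beta$ in absolute value. The bounds required in A.3 and A.4 therefore hold.

In that round, $U$ crosses $Z$ downwards if the machine has accepted, and $V$ crosses $Z$ upwards if it has rejected. This happens strictly inside a phase, with no third particle present. In the first case, the velocity of $Z$ is $0$ or $3$ and that of $U$ is negative, so the tie is transversal. The second case is symmetric. End the path just afterwards.

At $t=-11/10$, the hands and pilots are distinct and outside the narrow cone, and the slow particles are at least $\eta/2$ apart. The initial gaps are thus bounded below independently of $m$, and the initial point is rational and computable from $m$. □

## Appendix B. Proof of Theorem 2

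Let each ERC be fed at the times of its own independent Poisson process. The resulting sequence of ERCs is independent and identically distributed, with probabilities proportional to the rates. It is thus enough to specify positive rational rates.

Put $d=|J|$ and $t_0=\min(1/10,\gamma/15)$. I choose a small rational $\kappa>0$, then a large integer $L$, then a large width $w$. Write $p=p(w)$, which tends to $0$ as $w$ grows. Constants in $O(\cdot)$ may depend on the particle system, $\kappa$, and $t_0$, but not on $L$, $w$, or $x$.

B.1. **The ERC set.**

B.1.1. *Constraints and ERCs.* A *pad* is a faithfulness constraint that is a winner-preferrer in just one ERC. Every ERC below receives at least one pad, and enough pads to reach its stated width. Pads are not displayed. The width is $w$ unless stated otherwise.

For each particle $j$, take a markedness constraint $P_j$, three markedness *followers* $X_j,Y_j,R_j$, and a faithfulness constraint $F_j$. Take two more faithfulness constraints $F$ and $F_*$, and put $M_*=R_Z$. Choose $w'>w$ with $p(w')\le p/3$. The main ERCs are listed in (9).

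(9) a. $(P_j;\ )$, with pads only, at rate $1$.

  b. $(Y_j;P_j)$ and $(R_j;P_j)$, each at rate $2$. The ERC of $R_Z$ also has $F$ as a winner-preferrer.

  c. For each $B\subseteq J\setminus\{j\}$, a *group* of total rate $2$, consisting of the ERCs
$$\big(X_j;\ \{P_j\}\cup\{Y_k:k\in B\}\cup\{P_k:k\in D\}\big)$$
for all $D\subseteq B$, each in both widths $w$ and $w'$.

  d. A *launch* ERC $(P_j;F_j)$, at rate $g_j$.

B.1.2. *Rates within a group.* Divide the rate of group $B$ according to the following independent random choices. The width is chosen so that the mean promotion amount is $\mu_{j,B}$. Each $k\in B$ is put into $D$ with probability $\rho_{j,B,k}$.

To define these numbers, write $n(B)=d-1-|B|$ for the number of particles above $j$ when $B$ is the set below it. Put

(10) $\displaystyle s_j(B)=1-p\big(\tfrac83+\kappa v_j(B)\big),\qquad \bar\mu_j(B)=\frac{1-\kappa p\,n(B)}{s_j(B)}-1-2p.$

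The number $s_j(B)$ is the intended falling speed of $P_j$. Now solve (11), for all $B$ and all $k\in B$.

(11) $\displaystyle 2^{-|B|}\sum_{B'\subseteq B}\mu_{j,B'}=\bar\mu_j(B),\qquad 2^{-|B|}\sum_{k\in B'\subseteq B}\nu_{j,B',k}=\frac{\kappa p}{s_j(B)}.$

Then put $\rho_{j,B,k}=\nu_{j,B,k}/\mu_{j,B}-p$.

Both systems are triangular under inclusion, with coefficients that depend only on $d$. As $p\to0$, we have $\bar\mu_j(B)/p\to\frac23+\kappa(v_j(B)-n(B))$. For sufficiently small $\kappa<1/4$ and then sufficiently large $w$, it follows that $p/2<\mu_{j,B}<3p/4$. Also $\nu_{j,B,k}=2\kappa p+O(p^2)$, so that $0<\rho_{j,B,k}<1$. All the rates in the groups are therefore positive and rational.

Write $s_j(\sigma)$ and $\bar\mu_j(\sigma)$ for the values at $B_j(\sigma)$. By (10),

(12) $2p+\bar\mu_j(\sigma)+\kappa p\,n(B_j(\sigma))=p\big(\tfrac83+\kappa v_j(\sigma)\big)+O(p^2).$

B.1.3. *Launch rates.* The falling speeds $z_j$ in an order $\sigma$ will turn out to satisfy (13).

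(13) $\displaystyle z_j\big(1+2p+\bar\mu_j(\sigma)\big)+\sum_{k\text{ above }j}\frac{\kappa p\,z_k}{s_k(\sigma)}=1+g_j$

This system has a unique solution, found from the top down. With the terms $g_j$ omitted, the solution is $z_j=s_j(\sigma)$, by (10).

Let $\sigma_0$ be the order of the initial point $x$. Define $g_j$ by substituting $\sigma=\sigma_0$ and $z_j=s'_j:=1+p(1-\kappa x_j)/t_0$ into (13). By (12),

(14) $g_j=s'_j-1+p\big(\tfrac83+\kappa v_j(\sigma_0)\big)+O(p^2).$

Thus $g_j$ is positive, rational, and $O(p)$.

B.1.4. *Sources.* A *source* for a faithfulness constraint $G$ is a new markedness constraint $C$ together with the ERC $(C;G)$.

Give each $F_j$, and also $F$, a fixed number of sources that is at least $4/(pt_0)$. The sources of $F_j$ share equally the total rate $(1-s'_jt_0)/(pt_0)-g_j$. Those of $F$ share equally the total rate $2/p$. Each individual rate lies in $(0,1/4]$.

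The two lines in (15) do not depend on $x$. They meet at a height $h$ close to $2/3$.

(15) $c(t)=1-t_0-p-(1-\tfrac83p)(t-t_0),\qquad \ell(t)=(2t+p)/(1+p)$

Give $F_*$ a number $n_*$ of sources, each of rate $2$ and width $w_*$, such that
$$h_*=\frac{n_*p(w_*)}{1+n_*p(w_*)}\quad\text{satisfies}\quad|h_*-h|<\frac{\kappa p}{20}.$$
This is possible because $p(w_*)$ is positive and can be made arbitrarily small. The pads of a source never exceed the faithfulness constraint it serves, so they can be ignored.

This completes $\mathbf A$, which does not depend on $x$. The rates are computable from $x$, and property (a) is evident. It remains to prove (c).

B.2. **Typical runs and their limits.** Put $M=2L+2$. Let $f$ be the convex function with $f(0)=0$ whose derivative $f'(z)$ is $z$ truncated to $[-M,M]$. Let $1_\sigma$ indicate that the $P_j$ are in the order $\sigma$, with ties broken by a fixed rule. The *test functions* of the ranking vector are:

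- its coordinates;
- $f(C-P_j)$, for each follower $C$ of $P_j$;
- $f(P_j-P_k)$;
- $1_\sigma f'(X_j-P_j)$.

For a test function $\varphi$, its *drift* $\mathcal L\varphi$ is the sum, over the violated ERCs, of the rate of the ERC times the change it would cause in $\varphi$. These changes are bounded. Hence
$$\varphi(\theta_t)-\varphi(\theta_0)-\int_0^t\mathcal L\varphi(\theta_s)\,ds$$
is a martingale whose variance is at most a constant times $t$.

Call a run *$\delta$-typical* if all these expressions are at most $\delta N$ in absolute value for all $t\le N/2$. By Doob's inequality, for each $\delta>0$ this has probability tending to $1$. The same is true if the run is generated with sufficiently close rates while $\mathcal L$ is kept unchanged, because the two drift integrals then differ by less than $\delta N/2$.

It therefore suffices to find a $\delta>0$ such that all $\delta$-typical runs with large $N$ have the asserted outcome. Suppose there is none. Then there is a sequence of runs without that outcome, with $N\to\infty$ and $\delta\to0$.

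By the Arzelà–Ascoli theorem, along a subsequence $\theta_{Nt}/N$ converges uniformly on $[0,1/2]$ to a Lipschitz *limit path*. Its coordinates are written $P_j(t)$, $F(t)$, and so on. Along a further subsequence, for each of the finitely many bounded functions $\psi$ used below, $\psi(\theta_{Nt})$ has a weak-* limit $\langle\psi\rangle$ in $L^\infty[0,1/2]$. Typicality gives (16) for every test function.

(16) $\displaystyle \lim\frac{\varphi(\theta_{Nt})-\varphi(\theta_0)}N=\int_0^t\langle\mathcal L\varphi\rangle$

Statements about derivatives and these averages are meant almost everywhere.

The *flow* of an ERC is its rate times the average of the indicator that it is violated. By (16), the velocity of the limit path is the sum of the updates weighted by their flows. The flow equals the rate when the loser-preferrer is strictly above all winner-preferrers in the limit path. It is zero when the loser-preferrer is strictly below one of them.

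B.3. **The followers keep up.** Let $t_1$ be the first time at which $F(t)=P_Z(t)$.

LEMMA 1. *We have $\dot P_j=-1+O(p)$ on $[0,1/2]$. Up to time $t_1$, each follower coincides with its $P_j$ in the limit path. Moreover, $3/10\le t_1<1/2$ and $P_Z(t_1)=\ell(t_1)$.* ■

*Proof.* The promotions of $P_j$ and its launch ERC contribute $O(p)$ to its velocity. The pads in (9) stay at height $O(p)$, so (9a) has full flow. This gives the first claim, and we may assume $-1.1\le\dot P_j\le-0.9$.

A follower strictly below $P_j$ is not demoted, so the gap shrinks. A follower strictly above $P_j$ before time $t_1$ is demoted at rate at least $2$; for $X_j$, use the group $B=\emptyset$. It is promoted at rate $O(p)$, so again the gap shrinks. The gaps start at zero and therefore stay there.

The sources of $F$ and of the $F_j$ stay at height at least $1-t/4$, which is above every $P_j$ for $t>0$. Up to time $t_1$, we thus have $F(t)=2t+p(1-P_Z(t))$. The last two claims follow. □

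B.4. **Exact speeds away from ties.**

LEMMA 2. *Suppose that, on an open interval before $t_1$, the $P_j(t)$ are strictly ordered by $\sigma$. If the launch ERCs all have full flow there, the speeds $z_j=-\dot P_j$ satisfy (13). If they all have zero flow, then $z_j=s_j(\sigma)$.* ■

*Proof.* Restrict attention to a compact subinterval and to runs late in the sequence. By Lemma 1, no ERC of $X_j$ in a group $B\not\subseteq B_j(\sigma)$ is violated. The ERCs in the remaining groups are all violated at the same moments, namely when $X_j\ge P_j$. Their flows are thus proportional to their rates. These flows add up to $z_j$, because $X_j$ keeps up with $P_j$ and is never promoted. By (11), they promote $P_j$ at rate $z_j\bar\mu_j(\sigma)$.

The ERC of $R_j$ has flow $z_j$. The ERC of $Y_j$ has flow $z_j$ plus the rate at which $Y_j$ is promoted. Together they promote $P_j$ at rate $2pz_j$, and they also pass on to $P_j$ a fraction $p$ of all promotions of $Y_j$.

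An update by a group $B$ of $X_k$ with $j\in B$ therefore contributes to $P_j$, on average, the amount $\mu_{k,B}(\rho_{k,B,j}+p)=\nu_{k,B,j}$. By (11), each particle $k$ above $j$ contributes at rate $\kappa pz_k/s_k(\sigma)$. Adding the demotions from (9a) and (9d) gives (13), without $g_j$ in the second case. □

B.5. **Approximate speeds at ties.** Put $\lambda_\sigma=\langle1_\sigma\rangle$. These weights are nonnegative, add up to $1$, and vanish unless $\sigma$ refines $(P_j(t))_{j\in J}$. Let $\tilde g_j$ be the flow of the launch ERC. Let $\Delta$ be the minimum of $1$ and all nonzero numbers $|v_j(\sigma)-v_k(\sigma)|$.

LEMMA 3. *If $L$ and then $w$ are large enough, then (17) holds before time $t_1$.* ■

(17) $\displaystyle\Big|\dot P_j+1+\tilde g_j-p\sum_\sigma\lambda_\sigma\big(\tfrac83+\kappa v_j(\sigma)\big)\Big|\le\frac{\kappa\Delta p}3$

*Proof.* Work on a compact subinterval of $[0,t_1)$ and with runs late in the sequence. Call an unscaled ranking vector *loose* if some follower is more than $L$ away from its $P_j$. Call it *crowded* if $|P_j-P_k|\le2L+1$ for some $j\ne k$. The ERCs that affect the $P_j$ or their followers have total rate $O(1)$.

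*Loose vectors are rare.* Let $E=C-P_j$ for a follower $C$. As in Lemma 1, the drift of $E$ is at most $-1/2$ when $E\ge0$ and at least $1/2$ when $E<0$. Its jumps have size at most $2$, and $f'$ is $1$-Lipschitz. Hence
$$\mathcal Lf(E)\le-\tfrac12\min(|E|,M)+O(1).$$
By Lemma 1 and (16), $\langle\mathcal Lf(E)\rangle=0$. Therefore $\langle1_{\rm loose}\rangle=O(1/L)$.

*Crowded vectors are rare.* Let $D=P_j-P_k$. The two ERCs (9a) contribute $f(D+1)+f(D-1)-2f(D)$ to $\mathcal Lf(D)$. This is nonnegative, and it equals $1$ when $|D|\le2L+1$. All other ERCs contribute $O(Lp)$.

By (16), $\langle\mathcal Lf(D)\rangle$ is the derivative of $M|P_j(t)-P_k(t)|$, which is $O(Lp)$ by Lemma 1. Therefore $\langle1_{\rm crowded}\rangle=O(Lp)$.

*In each order, $X_j$ is demoted at about unit rate.* Let $\chi_j$ be the total rate of the currently violated ERCs of $X_j$. Put $\varphi=1_\sigma f'(X_j-P_j)$. This function is bounded, so $\langle\mathcal L\varphi\rangle=0$.

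At crowded vectors, $\mathcal L\varphi=O(L)$. At other vectors, no update changes the order, so $\mathcal L\varphi=O(1)$. At vectors that are neither crowded nor loose, the truncation in $f'$ is inactive, and $\mathcal L\varphi=1_\sigma(1-\chi_j+O(p))$. Hence
$$\langle1_\sigma\chi_j\rangle=\lambda_\sigma+O(1/L+L^2p).$$

*Conclusion.* Take a vector in the order $\sigma$ that is neither crowded nor loose. The violated ERCs of each $X_k$ are then either none, or exactly those in the groups $B\subseteq B_k(\sigma)$. By (11), the ERCs (9c) contribute
$$\chi_j\bar\mu_j(\sigma)+\sum_{k\text{ above }j}\chi_k\,\kappa p+O(p^2)$$
to the drift of $P_j$. At other vectors they contribute $O(p)$.

By Lemma 1, the ERCs (9b) have flows $1+O(p)$, so they contribute $2p+O(p^2)$ to $\dot P_j$. Averaging and using (12), the left side of (17) is $p\cdot O(1/L+L^2p)$. It remains to take $L$ large and then $p$ small. □

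B.6. **The limit path follows the regular path.** As long as $F_j(t)<P_j(t)$ for every $j$, the launch ERCs have full flow. By (14) and (17), $\dot P_j$ is then within $7\kappa p$ of $-s'_j$. If $x_j>x_k$, then $s'_k-s'_j\ge15\kappa p$. The $P_j$ therefore separate at once in the order $\sigma_0$.

Lemma 2 now gives $P_j(t)=1-s'_jt$, while $F_j(t)=(1-s'_jt_0)t/t_0$. Every $F_j$ thus meets its $P_j$ exactly at time $t_0$. Afterwards $F_j>P_j$, and the launch ERCs have zero flow.

Let $x(\cdot)$ be the given regular path, of duration $T$. I claim that (18) holds.

(18) $P_j(t)=c(t)+\kappa p\,x_j(t-t_0)$ for $t_0\le t\le t_0+T$.

It holds at $t_0$, and $t_0+T\le1/5<t_1$. Suppose that it holds up to some time $t<t_0+T$. At slightly later times, all refinements of the limit positions are refinements of the transversal point $x(t-t_0)$.

By (17), each tied pair then separates at speed at least $\kappa\Delta p/3$, in the direction given by the common sign of $v_j(\sigma)-v_k(\sigma)$. The regular path separates the pair in the same direction. Both paths are thus in the same strict order just after $t$, and Lemma 2 extends (18) beyond $t$. The claim follows by continuity.

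B.7. **The final ranking.** Suppose that the regular path accepts. At time $t_0+T$, the constraint $P_Z$ is above $P_U$ and $P_V$. By (4) and (17), it stays above both until $t_1$, and $\dot P_Z-\dot c\ge2\kappa p$ during this period.

The period lasts at least $1/10$ and starts with $P_Z-c\ge-\kappa p/10$. Hence $\ell(t_1)-c(t_1)\ge\kappa p/10$. The slopes of $\ell$ and $c$ are close to $2$ and $-1$, so
$$M_*(t_1)=\ell(t_1)\ge h+\kappa p/20>h_*.$$
If the regular path rejects, the symmetric argument gives $M_*(t_1)\le h-\kappa p/20<h_*$.

At time $t_1$, the constraint $F$ is still below its sources, so it rises strictly above $M_*$ immediately afterwards. In an actual run, once $F>M_*$, the only ERC that moves $M_*$ is never violated again. Along our sequence, the final value of $M_*$ is therefore $N\ell(t_1)+o(N)$.

In the limit path, the sources of $F_*$ fall as $1-2t$, while $F_*$ rises as $2n_*p(w_*)t$. They meet at height $h_*$ before time $1/2$. Sources never rise, and a source promotes $F_*$ only when it is at least as high. The final value of $F_*$ is thus $Nh_*+o(N)$.

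All runs late in the sequence therefore end with $M_*>F_*$ in the accepting case, and with $F_*>M_*$ in the rejecting case. This contradicts the choice of the sequence. □
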